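# Full efficiency of $U$-estimation under convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear regression, an $M$-estimator with a convex loss can reach the Cramér–Rao bound only if the noise is log-concave. We ask what remains of this restriction for convex $U$-estimators, whose loss reads $k$ observations at a time. We show that it disappears at $k=3$. In every dimension and for every design, convex losses of order three have efficiency arbitrarily close to one, provided that the noise has finite Fisher information and that its characteristic function vanishes on no open set. Order two is enough when the reciprocal of the noise density is convex, as for Cauchy and Student noise. In general, three cannot be replaced with two, and without the condition on the characteristic function no fixed order guarantees any positive efficiency. When the noise distribution is unknown, a convex loss of order three fitted by score matching attains the bound exactly.

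## 1. Introduction

### 1.1 Preliminaries

Let $(X_1,Y_1),(X_2,Y_2),\ldots$ be iid observations from the model
$$Y_i=X_i\theta^*+\varepsilon_i ,$$
where $\theta^*\in\mathbb R^d$, $X_i$ is a random $p\times d$ matrix, and the noise $\varepsilon_i\in\mathbb R^p$ is independent of $X_i$ with density $f$. Linear regression is the case $p=1$. Location estimation is the case $X_i=\mathrm{Id}$.

A *convex $U$-estimator of order $k$* is a minimizer $\hat\theta_n$ of
$$\Phi_n(\theta)=\frac{(n-k)!}{n!}\sum_{i_1,\ldots,i_k\text{ distinct}}\ell\big(X_{i_1},\ldots,X_{i_k};\,Y_{i_1}-X_{i_1}\theta,\ldots,Y_{i_k}-X_{i_k}\theta\big),\tag{1}$$
where each summand is convex in $\theta$. Writing $r_1,\ldots,r_k$ for the residuals, we have the following familiar examples.

1. For $k=1$: least squares, median regression and Huber's estimator.
2. For $k=2$: the Hodges–Lehmann estimator, with $\ell=|r_1+r_2|$, and Wilcoxon rank regression, with $\ell=|r_1-r_2|$.
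3. For larger $k$: Oja's median, with $\ell=|\det(r_1,\ldots,r_p)|$, and the median of all subsample means, with $\ell=|r_1+\cdots+r_k|$.

Brunel [3] derives the limit distributions of convex $M$- and $U$-estimators under convex constraints. In his results, the step from $M$ to $U$ brings a conditional expectation and a factor $k$ into the limit. We ask what this step can gain. *What is the smallest order at which convexity costs nothing in asymptotic variance?*

Let $e_k\leq1$ be the supremum of the efficiencies of convex $U$-estimators of order $k$, relative to the Cramér–Rao bound (see Section 2.1). Let $\varphi$ be the characteristic function of the noise, and consider the condition

> **(S)** $\varphi$ does not vanish identically on any non-empty open set.

We prove the following.

- Under (S), $e_3=1$ for all $p$ and $d$ and every design. Without (S), we still have $e_k\to1$ as $k\to\infty$ (Theorem 1).
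- If $1/f$ is convex, then $e_2=1$ (Theorem 2).
- Under (S), $e_2$ can be arbitrarily small. Without (S), so can $e_k$, for any given $k$ (Theorem 3).
- Under (S), a data-driven convex loss of order three is fully efficient without knowledge of $f$. This holds for $\theta^*$ when the noise is symmetric, and for the slopes when the model has an intercept (Theorem 4).

### 1.2 Related works

Limit theorems that rely on convexity rather than smoothness of the loss are given in [7, 8, 15] for $M$-estimators and in [2, 3, 6] for $U$-estimators. These works analyze a given loss and do not optimize over losses.

The closest work is that of Feng, Kao, Xu and Samworth [5]. For $p=1$, they show that the best convex $M$-estimator is obtained by projecting the score of $f$ onto the monotone functions. Its efficiency equals one if and only if $f$ is log-concave, and it is about $0.878$ for Cauchy noise. They attain this efficiency from data, for symmetric noise or with an intercept. Theorem 4 treats the same two settings and raises the efficiency to one, while keeping a convex loss of the residuals. We borrow from [5] the idea of fitting a convex loss by score matching [4, 10].

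Adaptive efficient estimators have long been known [1, 17]. They are typically obtained by a Newton step from a preliminary estimator, along an estimated score that need not be monotone. Our question concerns global minimizers of convex criteria of the form (1).

Three other ideas have precedents. Kagan's polynomial Pitman estimators [13] use shift-invariant statistics as control variates, and improve as their degree grows. The recovery of a distribution, up to a shift, from the differences of three observations is the subject of Kotlarski's lemma [14] and of the theory of triple correlations [12], where zeros of the Fourier transform are the known obstruction. The Fourier step in the proof of Theorem 1 is a linearized form of that argument. Finally, weights that select observations with nearby covariates are used in pairwise difference estimation [9] to remove nuisance functions.

### 1.3 Outline

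Section 2 turns efficiency into a statement about a convex cone in $L^2$ and studies the dual cone. Section 3 contains the efficiency theorems, and Section 4 shows that they cannot be improved in general. Section 5 deals with unknown noise. The appendix contains a Hessian computation and the proof of Theorem 4.

### 1.4 Notation and standard definitions/assumptions

1. We write $(X,\varepsilon)$ for a copy of $(X_1,\varepsilon_1)$, and $P_X$ for the law of $X$. Throughout, $\mathbb E\|X\|^2<\infty$ and $\mathbb E[X^\top X]$ is positive definite.

2. Throughout, $f$ has finite Fisher information, that is, $\sqrt f\in H^1(\mathbb R^p)$. Let $\psi=-\nabla f/f$, with $\psi=0$ where $f=0$. Then $\mathbb E[\psi(\varepsilon)]=0$ and $J=\mathbb E[\psi(\varepsilon)\psi(\varepsilon)^\top]$ is positive definite.

3. $\mathcal H$ is the Hilbert space of square-integrable $\mathbb R^d$-valued functions of $(X,\varepsilon)$, with inner product $\langle\cdot,\cdot\rangle$. The score is $\sigma(x,r)=x^\top\psi(r)\in\mathcal H$. The information matrix is $\mathcal I=\mathbb E[\sigma\sigma^\top]=\mathbb E[X^\top JX]$.

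4. Bold letters stack $k$ items: $\mathbf x,\mathbf X\in\mathbb R^{kp\times d}$ and $\mathbf r,\boldsymbol\varepsilon\in\mathbb R^{kp}$.

5. A *kernel of order $k$* is a real Borel function $\ell(\mathbf x,\mathbf r)$ such that $t\mapsto\ell(\mathbf x,\mathbf r-\mathbf xt)$ is convex for all $(\mathbf x,\mathbf r)$, and such that the increment $\ell(\mathbf X,\boldsymbol\varepsilon-\mathbf Xt)-\ell(\mathbf X,\boldsymbol\varepsilon)$ is square-integrable for all $t\in\mathbb R^d$. The expectation of this increment is the population risk $\Phi(\theta^*+t)$.

6. Let $-G(\mathbf x,\mathbf r)$ be the subgradient of least norm of $t\mapsto\ell(\mathbf x,\mathbf r-\mathbf xt)$ at $0$. Inside expectations, $G$ stands for $G(\mathbf X,\boldsymbol\varepsilon)$. Its Hájek projection is
$$\gamma_\ell(x,r)=\sum_{i=1}^k\mathbb E[G\mid X_i=x,\varepsilon_i=r]-(k-1)\mathbb E[G]\in\mathcal H .$$
It does not change if $\ell$ is viewed as a kernel of higher order that ignores its extra arguments.

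7. A kernel is *simple* if it is a finite sum of terms $w(\mathbf x)\rho(\mathbf r)$, with $w\geq0$ bounded and Borel, and $\rho$ convex and Lipschitz on $\mathbb R^{kp}$. Such a term contributes $w(\mathbf X)\mathbf X^\top\nabla\rho(\boldsymbol\varepsilon)$ to $G$, almost surely. The closure in $\mathcal H$ of $\{\gamma_\ell:\ell\text{ simple of order }k\}$ is a convex cone, denoted by $\mathcal K_k$. We have $\mathcal K_k\subseteq\mathcal K_{k+1}$.

8. For a function $\lambda$ on $\mathbb R^{kp}$, let $D\lambda=\sum_{i=1}^k\nabla_{r_i}\lambda\in\mathbb R^p$ be its gradient along common shifts of $r_1,\ldots,r_k$. In any dimension, $\omega(v)=(1+\|v\|^2)^{1/2}$.

9. For a closed convex set $\Theta\ni\theta^*$, let $C$ be the closure of $\bigcup_{s>0}s(\Theta-\theta^*)$. The projection onto $C$ for the norm $\|v\|_S=(v^\top Sv)^{1/2}$ is $\pi_C^S$.

## 2. Key lemmas about convex kernels

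### 2.1 On the asymptotic variance

Finite Fisher information makes the population risk twice differentiable at $\theta^*$, whatever the kernel. The next lemma is a form of the classical information identity. It is proved in Appendix A.

**Lemma 1.** *For every kernel $\ell$, the matrix $S_\ell=\mathbb E[\gamma_\ell\sigma^\top]$ is symmetric and positive semi-definite, and*
$$\Phi(\theta^*+t)=-\mathbb E[\gamma_\ell]^\top t+\tfrac12t^\top S_\ell t+o(\|t\|^2).$$

We call $\ell$ *regular* if $\mathbb E[\gamma_\ell]=0$ and $S_\ell$ is positive definite. Then $\theta^*$ is the unique minimizer of $\Phi$. The limit theorem for convex $U$-estimators ([3, Section 5]; see [2] for the unconstrained case) applies to the symmetrized loss. It states that minimizers of (1) over a closed convex set $\Theta\ni\theta^*$ satisfy
$$\sqrt n(\hat\theta_n-\theta^*)\to\pi_C^{S_\ell}(Z),\qquad Z\sim\mathcal N_d(0,V_\ell),\qquad V_\ell=S_\ell^{-1}\mathbb E[\gamma_\ell\gamma_\ell^\top]S_\ell^{-1},\tag{2}$$
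in distribution. The factor $k$ of [3] is contained in $\gamma_\ell$. The Cauchy–Schwarz inequality gives $V_\ell\succeq\mathcal I^{-1}$, and we define
$$e_k=\sup_{\ell\text{ regular of order }k}\ \min_{v\neq0}\frac{v^\top\mathcal I^{-1}v}{v^\top V_\ell v}.$$

**Lemma 2.** *Let $(\ell_m)$ be simple kernels with $\gamma_{\ell_m}\to\sigma$ in $\mathcal H$. Then there are simple kernels $\ell_m'$ of the same orders, regular for all large $m$, such that $S_{\ell'_m}\to\mathcal I$ and $V_{\ell'_m}\to\mathcal I^{-1}$. In particular, $\sigma\in\mathcal K_k$ implies $e_k=1$.*

*Proof.* For $v\in\mathbb R^d$, the kernel $(x_1v)^\top r_1/(1+\|x_1\|)$ is simple, as one sees by splitting each coordinate of $x_1v$ into its positive and negative parts. Its Hájek projection is $B(x)v$, where $B(x)=x^\top x/(1+\|x\|)$. The matrix $\mathbb E[B(X)]$ is invertible.

Add this kernel to $\ell_m$, with $v=-\mathbb E[B(X)]^{-1}\mathbb E[\gamma_{\ell_m}]$, which tends to $0$. The new projections are centered and still converge to $\sigma$. Hence $S_{\ell'_m}$ and $\mathbb E[\gamma_{\ell'_m}\gamma_{\ell'_m}^\top]$ both converge to $\mathcal I$. ∎

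### 2.2 On the dual cone

We will show that $\sigma\in\mathcal K_k$ by ruling out a separating hyperplane. The argument rests on inequalities of the form
$$\mathbb E\Big[D\lambda(\boldsymbol\varepsilon)^\top\sum_{i=1}^k\alpha(\varepsilon_i)\Big]\geq0,\tag{3}$$
where $\alpha\in L^2(f;\mathbb R^p)$. The next lemma lets us argue as if the design contained exact replicates, even when it is continuous.

**Lemma 3.** *Let $a\in\mathcal H$ satisfy $\langle\gamma,a\rangle\geq0$ for all $\gamma\in\mathcal K_k$. For $P_X$-almost every $x$, the function*
$$\alpha_{k,x}(r)=x\Big(a(x,r)-\frac{k-1}{k}\mathbb E[a]\Big)$$
*satisfies (3) for all convex Lipschitz $\lambda$.*

*Proof.* Let $\tilde a=a-\frac{k-1}k\mathbb E[a]$. For every kernel,
$$\langle\gamma_\ell,a\rangle=\mathbb E\Big[G^\top\sum_i\tilde a(X_i,\varepsilon_i)\Big].$$
Put $\xi(x)=(x,\tilde a(x,\cdot))$. Then $\xi(X)$ is a random element of the separable space $\mathbb R^{p\times d}\times L^2(f;\mathbb R^d)$. Let $\Xi$ be the support of its law, so that $\xi(X)\in\Xi$ almost surely.

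For a convex Lipschitz $\lambda$, the map
$$T\big((x_1,a_1),\ldots,(x_k,a_k)\big)=\mathbb E\Big[\nabla\lambda(\boldsymbol\varepsilon)^\top\mathbf x\sum_ia_i(\varepsilon_i)\Big]$$
is continuous. The hypothesis, applied to the kernel $w\lambda$, gives $\mathbb E[w(\mathbf X)T(\xi(X_1),\ldots,\xi(X_k))]\geq0$ for all bounded $w\geq0$. Thus $T(\xi(X_1),\ldots,\xi(X_k))\geq0$ almost surely. By continuity, $T\geq0$ on the support of the product law, which is $\Xi^k$.

The set $\Xi$ does not depend on $\lambda$. For $\xi(x)\in\Xi$, the inequality $T(\xi(x),\ldots,\xi(x))\geq0$ is (3). ∎

Next we relax joint convexity. A *test function* is a $C^2$ function $\lambda$ on $\mathbb R^{kp}$ such that $D\lambda$ is bounded and $s\mapsto\lambda(r_1+s,\ldots,r_k+s)$ is convex for every $\mathbf r$.

**Lemma 4.** *If $\alpha$ satisfies (3) for all convex Lipschitz functions, then it satisfies (3) for all test functions.*

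*Proof.* Let $L=\{(s,\ldots,s):s\in\mathbb R^p\}$. Fix a test function $\lambda$ and $\eta,R>0$. Set $\lambda_\eta(\mathbf r)=\lambda(\mathbf r)+\eta\,\omega(\pi_L\mathbf r)$, where $\pi_L$ is the orthogonal projection.

On the ball $\{\|\mathbf r\|\leq R\}$, the Hessian of $\lambda_\eta$ is bounded and its $L\times L$ block is uniformly positive definite. By the Schur complement criterion,
$$\tilde\lambda(\mathbf r)=\lambda_\eta(\mathbf r)+M\|\pi_{L^\perp}\mathbf r\|^2$$
is convex on that ball when $M$ is large. The added term is invariant under common shifts, so $D\tilde\lambda=D\lambda_\eta$. Define
$$\rho_R(\mathbf r)=\max_{\|\mathbf q\|\leq R}\big\{\tilde\lambda(\mathbf q)+\nabla\tilde\lambda(\mathbf q)^\top(\mathbf r-\mathbf q)\big\}.$$
This function is convex and Lipschitz, and it equals $\tilde\lambda$ on the ball.

Along common shifts, every affine function in the maximum has Lipschitz constant at most $\sup\|D\lambda_\eta\|$. Hence $\|D\rho_R\|\leq\sup\|D\lambda_\eta\|$ almost everywhere, and this bound depends on neither $R$ nor $M$. Apply (3) to $\rho_R$, then let $R\to\infty$ and $\eta\to0$, using dominated convergence. ∎

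We say that $\alpha\in L^2(f;\mathbb R^p)$ is *$k$-positive* if it satisfies (3) for all test functions on $\mathbb R^{kp}$. This notion involves the noise only.

**Corollary 1.** *If $\mathbb E[\psi(\varepsilon)^\top\alpha(\varepsilon)]\geq0$ for every $k$-positive $\alpha$, then $\sigma\in\mathcal K_k$ for every design.*

*Proof.* Let $a$ be as in Lemma 3. By Lemma 4, almost every $\alpha_{k,x}$ is $k$-positive. Since $\psi(\varepsilon)$ is centered,
$$\langle\sigma,a\rangle=\int\mathbb E[\psi(\varepsilon)^\top\alpha_{k,x}(\varepsilon)]\,P_X(\mathrm dx).\tag{4}$$
This is non-negative, so the bipolar theorem gives $\sigma\in\mathcal K_k$. ∎

## 3. Efficiency

### 3.1 Kernels of order three

**Theorem 1.**

*(i) Under (S), $\sigma\in\mathcal K_3$. Hence $e_3=1$, and there are regular simple kernels of order three along which $S_\ell\to\mathcal I$ and $V_\ell\to\mathcal I^{-1}$.*

*(ii) With or without (S), $e_k\to1$ as $k\to\infty$.*

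**Remark 1** (on the assumptions).

- Condition (S) holds for infinitely divisible laws and for Gaussian scale mixtures, since $\varphi$ then has no zeros. It holds whenever $\|\varepsilon\|$ has an exponential moment, since $\varphi$ is then analytic. This covers finite Gaussian mixtures and compactly supported noise. The condition is also preserved by convolution.
- No moment, symmetry or shape condition is imposed on the noise.

**Remark 2** (on the conclusion).

- The Hessian converges as well as the variance. Therefore the limits in (2) approach $\pi_C^{\mathcal I}(Z)$ with $Z\sim\mathcal N_d(0,\mathcal I^{-1})$, the classical limit of the constrained maximum likelihood estimator. The same kernels serve for every constraint set.
- In a location model, a term $h(r_1-r_3,r_2-r_3)^\top r_3$ is affine in $\theta$ for any function $h$. It acts as a control variate and does not affect convexity.
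- In regression with $d\geq3$ and a design that has a density, three observations can be fitted exactly, so no combination of their residuals is free of $\theta$. Lemmas 3 and 4 show that nearly equal covariates are a sufficient substitute. This is why the order does not grow with $d$.
- The weights $w(\mathbf x)$ matter. If $p=1$, $\mathbb E[X]=0$ and $\ell=\rho(\mathbf r)$ is convex and Lipschitz, then $\gamma_\ell(x,r)=x^\top\sum_i\mathbb E[\partial_i\rho(\boldsymbol\varepsilon)\mid\varepsilon_i=r]$. The sum is non-decreasing in $r$, so such kernels do not improve on convex $M$-estimators at any order.

*Proof of Theorem 1.* For (i), let $\alpha$ be $3$-positive. We check the hypothesis of Corollary 1.

**Step 1: a functional equation.** Let $b(s)=\mathbb E[\alpha(\varepsilon)e^{\mathrm is^\top\varepsilon}]\in\mathbb C^p$. For $v\in\mathbb R^p$ and a bounded smooth real function $h$, both functions $\pm h(r_1-r_3,r_2-r_3)\,v^\top r_3$ are test functions, with $D\lambda=\pm hv$. So (3) is an equality for them. Taking sines and cosines for $h$ gives
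$$b(s)\varphi(t)\varphi(u)+\varphi(s)b(t)\varphi(u)+\varphi(s)\varphi(t)b(u)=0\qquad\text{whenever }s+t+u=0.\tag{5}$$

**Step 2: its solution near the origin.** Choose $\delta>0$ such that $\varphi\neq0$ on $U=\{\|s\|<\delta\}$. By (5), the continuous map $b/\varphi$ on $U$ vanishes at $0$, is odd, and is additive whenever $s,t,s+t\in U$. It is therefore linear on $U$. Its value at $-s$ is the conjugate of its value at $s$, so it equals $\mathrm iAs$ for some real $p\times p$ matrix $A$.

Integration by parts gives $\mathbb E[\psi(\varepsilon)e^{\mathrm is^\top\varepsilon}]=\mathrm is\varphi(s)$. Thus
$$b_0(s)=b(s)-\mathrm iAs\,\varphi(s)$$
is the Fourier transform of $(\alpha-A\psi)f$. It vanishes on $U$, and it also satisfies (5).

**Step 3: propagation.** Suppose that $b_0$ vanishes on $\{\|s\|<R\}$, and let $\|s\|<R+\delta$. The set of $t$ with $\|t\|<R$ and $\|s+t\|<\delta$ is open and non-empty. By (S), it contains a point where $\varphi(t)\neq0$.

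With $u=-s-t$, we have $b_0(t)=b_0(u)=0$ and $\varphi(u)\neq0$. Then (5) forces $b_0(s)=0$. By induction, $b_0$ vanishes everywhere, so $\alpha(\varepsilon)=A\psi(\varepsilon)$ almost surely.

**Step 4: the sign.** Apply (3) to $\lambda(\mathbf r)=\omega(v^\top r_1)$ and integrate by parts:
$$0\leq\mathbb E[\omega'(v^\top\varepsilon)\,v^\top A\psi(\varepsilon)]=v^\top Av\;\mathbb E[\omega''(v^\top\varepsilon)].$$
Since $\omega''>0$, we get $v^\top Av\geq0$ for all $v$. Hence $\mathbb E[\psi^\top\alpha]=\mathbb E[\psi^\top A\psi]\geq0$. Corollary 1 and Lemma 2 now give (i).

**Step 5: proof of (ii).** Let $a\in\mathcal H$ satisfy $\langle\gamma,a\rangle\geq0$ for all $\gamma\in\bigcup_k\mathcal K_k$. For almost every $x$, the function $\alpha_{k,x}$ is $k$-positive for every $k$. Linear test functions show that all these functions are centered. They differ by constants, so they are equal to a single function $\alpha$.

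Steps 1 and 2 did not use (S), and they provide $A$ and $b_0$. The argument of Step 1 at order $k$ gives
$$\sum_{j=1}^kb_0(s_j)\prod_{l\neq j}\varphi(s_l)=0\qquad\text{whenever }s_1+\cdots+s_k=0.$$
Given $s$, take $s_1=s$ and $s_2=\cdots=s_k=-s/(k-1)$, with $k$ so large that the latter point lies in $U$. This yields $b_0(s)=0$.

Step 4 and (4) then give $\langle\sigma,a\rangle\geq0$. So $\sigma$ lies in the closure of the convex cone $\bigcup_k\mathcal K_k$. Since $e_k$ is non-decreasing in $k$, Lemma 2 concludes the proof. ∎

### 3.2 Kernels of order two

At order one, full efficiency requires $\log(1/f)$ to be convex. At order two, convexity of $1/f$ is sufficient.

**Theorem 2.** *If $f>0$ and $1/f$ is convex on $\mathbb R^p$, then $\sigma\in\mathcal K_2$ and $e_2=1$.*

This covers all positive log-concave densities with finite Fisher information, and all multivariate Student densities. For Cauchy location, the estimators can be written in closed form.

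**Example 1** (Cauchy location). Let $p=d=1$, $X=1$ and $f(r)=1/(\pi(1+r^2))$. For $\tau>0$, put $K(u)=1/(\tau^2+u^2)$ and $\ell=K(r_1-r_2)(r_1+r_2)^2$. The loss is quadratic in $\theta$, and
$$\hat\theta_n=\frac{\sum_{i<j}K(Y_i-Y_j)\,(Y_i+Y_j)/2}{\sum_{i<j}K(Y_i-Y_j)}.$$
The increments of $\ell$ are square-integrable. This follows from $(r_1+r_2)^2=(r_1-r_2)^2+4r_1r_2$ and Young's convolution inequality, since $rf(r)\in L^2(\mathbb R)$.

Let $c=1+\tau$. Poisson's formula, applied to $y\mapsto1/(y+\mathrm i)$, gives
$$\frac\tau\pi\int K(r-y)(r+y)f(y)\,\mathrm dy=\frac{(1+c)\,r}{\pi(c^2+r^2)}.$$
So $\gamma_\ell$ is a positive multiple of $g(r)=r/(c^2+r^2)$. The influence function redescends although the loss is convex. By residues, $\mathbb E[g'(\varepsilon)]=(1+c)^{-2}$ and $\mathbb E[g(\varepsilon)^2]=1/(2c(1+c)^2)$. Since $\mathcal I=1/2$, the efficiency is
$$\frac{4c}{(1+c)^2}=1-\Big(\frac{\tau}{2+\tau}\Big)^2 .$$
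For $\tau=1$ this is $8/9$, already above the optimum $0.878$ for convex $M$-estimators [5]. For $\tau=1/2$ it is $0.96$.

*Proof of Theorem 2.* The function $1/f$ is continuous. Its sublevel sets are convex and have finite volume, so those with non-empty interior are compact. Hence $f$ is bounded and continuous.

Let $\alpha$ be $2$-positive. Let $K_\tau$ be the density of $\mathcal N_p(0,\tau^2\mathrm{Id})$, and let $\rho$ be smooth, convex and Lipschitz on $\mathbb R^p$. Then $K_\tau(r_1-r_2)\rho(r_1)$ is a test function, and (3) reads
$$\int\alpha^\top\big[(K_\tau*f)\nabla\rho+K_\tau*(f\nabla\rho)\big]f\geq0 .$$
As $\tau\to0$, the bracket stays bounded and converges pointwise to $2f\nabla\rho$. Therefore
$$\int\alpha^\top(f\nabla\rho)\,f\geq0 .\tag{6}$$
By mollification, (6) holds for all convex Lipschitz $\rho$.

Apply (6) to $\rho_M(r)=\inf_v\{1/f(v)+M\|r-v\|\}$. This function is convex, $M$-Lipschitz and at most $1/f$. It equals $1/f$ at every point where $\|\nabla(1/f)\|\leq M$, and it has the same gradient there. Since $f\nabla(1/f)=\psi$, we have $\|f\nabla\rho_M\|\leq\|\psi\|$ and $f\nabla\rho_M\to\psi$ almost everywhere as $M\to\infty$.

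Dominated convergence gives $\mathbb E[\psi^\top\alpha]\geq0$. We conclude by Corollary 1 and Lemma 2. ∎

## 4. Lower bounds

In Theorem 1, the order three cannot be lowered and condition (S) cannot be dropped. The following result concerns all regular kernels, whether simple or not.

**Theorem 3.** *Consider the location model on the real line.*

*(i) Let $f_N(r)\propto e^{-r^2/2}\big(1+\frac1{10}\cos Nr\big)$. Then $e_3=1$ for every $N$, while $e_2=O(N^{-2})$ as $N\to\infty$.*

*(ii) For every $k\geq1$, there are smooth, positive, even densities $f_N$ with finite Fisher information for which $e_k=O(N^{-2})$.*

In both cases, almost all the information is carried by a fast ripple in the density. The next lemma gives a condition under which convex kernels cannot use it.

**Lemma 5.** *Let $f_0>0$ be a $C^1$ density on $\mathbb R$ with finite Fisher information $J_0$. Fix $\eta\in(0,1/2]$, and set $\nu_N(r)=1+\eta\cos Nr$ and $f_N\propto f_0\nu_N$. For $\mathbf r\in\mathbb R^k$, let*
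$$F(t)=\prod_{i=1}^kf_0(r_i+t),\qquad W(t)=\prod_{i=1}^k\nu_N(r_i+t),\qquad R(t)=\int_t^\infty FW'.$$
*Assume that, for all large $N$,*
$$|R(t)|\leq\tfrac12F(t)W(t)\qquad\text{for all }\mathbf r\text{ and }t.\tag{7}$$
*Then $e_k=O(N^{-2})$ for the noise density $f_N$.*

*Proof.* Let $\psi_0=-f_0'/f_0$. The score of $f_N$ is $\psi=\psi_0-\nu_N'/\nu_N$. Put $\alpha=2\psi_0-\psi$ and
$$q(t)=F(t)W(t)\sum_i\alpha(r_i+t)=-(FW)'(t)+2F(t)W'(t).$$
Since $f_0$ and $f_0'$ are integrable, so are $F$ and $F'$, and $F$ vanishes at $\pm\infty$. By (7), the function $t\mapsto\int_t^\infty q=F(t)W(t)+2R(t)$ is non-negative and tends to $0$ as $t\to-\infty$. Hence $\int gq\geq0$ for every bounded non-decreasing $g$.

Let $\ell$ be a regular kernel. By convexity, $t\mapsto G(r_1+t,\ldots,r_k+t)$ is non-decreasing. Take for $g$ its truncation at $\pm M$, integrate over all lines parallel to $(1,\ldots,1)$, and let $M\to\infty$. We obtain $\mathbb E[G\sum_i\alpha(\varepsilon_i)]\geq0$, that is, $\langle\gamma_\ell,\alpha\rangle\geq0$. With norms taken in $L^2(f_N)$,
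$$0<S_\ell=\langle\gamma_\ell,\psi\rangle\leq2\langle\gamma_\ell,\psi_0\rangle\leq2\|\gamma_\ell\|\,\|\psi_0\| .$$
Since $f_N\leq3f_0$, this gives $V_\ell\geq1/(12J_0)$.

On the other hand, $\mathcal I^{1/2}\geq\|\nu_N'/\nu_N\|-\|\psi_0\|$. The right-hand side is of order $N$, because $\int f_0(r)\sin^2(Nr)\,\mathrm dr\to1/2$. Thus $1/(\mathcal IV_\ell)=O(N^{-2})$, uniformly in $\ell$. ∎

*Proof of Theorem 3.* (i) The characteristic function of $f_N$ is a positive combination of three Gaussian functions, so $e_3=1$ by Theorem 1.

We check (7) with $k=2$, $\eta=1/10$ and $f_0$ standard Gaussian. Both $F$ and $W$ are symmetric about $t_0=-(r_1+r_2)/2$, and hence so is $R$. We may therefore assume that $t\geq t_0$. There $F$ is decreasing, and integration by parts gives
$$|R(t)|=\Big|\int_t^\infty\big(-F'(u)\big)\big(W(u)-W(t)\big)\,\mathrm du\Big|\leq\big((1+\eta)^2-(1-\eta)^2\big)F(t)=0.4\,F(t).$$
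Since $W\geq0.81$, (7) holds.

(ii) Let $f_0$ be the convolution of the Cauchy and Fejér densities, with characteristic function $e^{-|s|}(1-|s|)_+$. It inherits from the Cauchy density the bounds
$$|f_0'|\leq f_0,\qquad f_0(r+u)\leq2(1+u^2)f_0(r).$$
In particular, $J_0\leq1$.

The Fourier transform of $F$ is supported in $[-k,k]$, and $W'$ is a trigonometric polynomial with frequencies in $N\mathbb Z\setminus\{0\}$. So, for $N\geq2k$, the Fourier transform of $FW'$ vanishes on $(-N/2,N/2)$. We now use the usual argument for Bohr's inequality.

Fix a real even Schwartz function $\chi$ with integral one and Fourier transform supported in $[-1/4,1/4]$. Then $\int\chi(v)(FW')(t+v/N)\,\mathrm dv=0$ for all $t$. Integrating over $[t,\infty)$ gives $\int\chi(v)R(t+v/N)\,\mathrm dv=0$, so
$$R(t)=\int\chi(v)\big(R(t)-R(t+v/N)\big)\,\mathrm dv .$$
We have $|W'|\leq k2^k\eta N$, and $F(t+u)\leq2^k(1+v^2)^kF(t)$ for $|u|\leq|v|/N$. Consequently,
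$$|R(t)|\leq\kappa_k\,\eta\,F(t),\qquad\kappa_k=k4^k\int|v|(1+v^2)^k|\chi(v)|\,\mathrm dv .$$
Choose $\eta\in(0,1/2]$ with $\kappa_k\eta\leq2^{-k-1}$. Since $W\geq2^{-k}$, (7) holds for all $N\geq2k$, and Lemma 5 applies. ∎

## 5. Extension: Unknown noise distribution

The kernels of Theorem 1 depend on $f$ and $P_X$, and they come from a separation argument. We now construct a kernel from the data. As in [5], we identify the parameter in one of two ways.

- **(A)** The density $f$ is even.
- **(B)** The model has an intercept: $X=(\mathrm{Id}\ \ \tilde X)$ and $\theta=(\mu,\beta)$ with $\mu\in\mathbb R^p$. We normalize the intercept by $\mathbb E[\nabla\omega(\varepsilon)]=0$. This can always be arranged, because $v\mapsto\mathbb E[\omega(\varepsilon-v)-\omega(\varepsilon)]$ is strictly convex and coercive.

In both cases the order-one kernel $\omega$ is regular. So the minimizer $\tilde\theta_n$ of $\sum_i\omega(Y_i-X_i\theta)$ is $\sqrt n$-consistent, and we use it as a pilot. The construction rests on the identity
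$$\|\gamma_\ell-\sigma\|^2-\|\sigma\|^2=\|\gamma_\ell\|^2-2\operatorname{tr}S_\ell .$$
By Lemma 1, $S_\ell$ is a Hessian, so the right-hand side can be estimated without estimating $f$.

**The dictionary.** Enumerate as $(w_j,\rho_j)_{j\geq1}$ all pairs of the following form:

- $w_j$ is the indicator of a bounded box with rational corners in $\mathbb R^{3p\times d}$;
- $\rho_j=\log\sum_qe^{a_q}$, for finitely many affine functions $a_q$ on $\mathbb R^{3p}$ with rational coefficients.

In case (A), replace $\rho_j(\mathbf r)$ with $\rho_j(\mathbf r)+\rho_j(-\mathbf r)$. Then rescale by positive constants so that $w_j(\mathbf x)(1+\|\mathbf x\|)^3\leq1$ and the derivatives of $\rho_j$ of orders one to three have norm at most one. The dictionary depends on neither $f$ nor $P_X$.

**The estimator.** Let $m=\lceil\log n\rceil$.

1. For $j\leq m$, set $\hat u_j=0$ in case (A). In case (B), let $\hat u_j$ be the average of $\nabla\rho_j$ over ordered triples of pilot residuals with distinct indices. Let $\Phi_{j,n}$ be the criterion (1) for the kernel $w_j(\mathbf x)(\rho_j(\mathbf r)-\hat u_j^\top\mathbf r)$.

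2. Let $\hat\gamma_{j,i}$ be $-3$ times the average gradient, at $\tilde\theta_n$, of those summands of $\Phi_{j,n}$ that involve observation $i$. Let $\hat c$ minimize over $[0,m]^m$ the convex quadratic
$$Q_n(c)=\frac1n\sum_{i=1}^n\Big\|\sum_{j\leq m}c_j\hat\gamma_{j,i}\Big\|^2-2\sum_{j\leq m}c_j\operatorname{tr}\nabla^2\Phi_{j,n}(\tilde\theta_n).$$

3. Let $\hat\theta_n$ minimize $\sum_{j\leq m}\hat c_j\Phi_{j,n}$ over $\Theta$.

Minimizers are chosen measurably, and arbitrarily if none exists. Every optimization problem above is convex. The last one has the form (1), with a simple kernel of order three.

**Theorem 4.** *Assume (S). The criterion in the last step has a minimizer with probability tending to one, and the following limits hold in distribution.*

*(A) For every closed convex $\Theta\ni\theta^*$,*
$$\sqrt n(\hat\theta_n-\theta^*)\to\pi_C^{\mathcal I}(Z),\qquad Z\sim\mathcal N_d(0,\mathcal I^{-1}).$$

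*(B) For $\Theta=\mathbb R^d$,*
$$\sqrt n(\hat\beta_n-\beta^*)\to\mathcal N_{d-p}(0,\tilde{\mathcal I}^{-1}),\qquad\tilde{\mathcal I}=\mathbb E\big[(\tilde X-\mathbb E\tilde X)^\top J(\tilde X-\mathbb E\tilde X)\big].$$

The matrix $\tilde{\mathcal I}^{-1}$ is the slope block of $\mathcal I^{-1}$. So in both cases, the unconstrained estimator attains the Cramér–Rao bound of the model in which $f$ is known. The proof is in Appendix B.

## 6. Conclusion and future directions

The efficiency that convex $M$-estimators lose under non-log-concave noise can be recovered without giving up convexity. Under (S), a loss that reads three observations at a time recovers all of it, and three is the smallest order with this property.

Our results are first-order statements for a fixed distribution. They give no rate of convergence, and the dictionary of Section 5 was chosen for generality rather than speed. Since the regression argument uses nearby covariates, we expect the required sample size to grow with the dimension. It would be useful to quantify this.

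Two further questions remain open. The first is to characterize the densities with $e_2=1$. The second is to decide when the supremum $e_3=1$ is attained by a single kernel that does not depend on $n$.

## Appendix A. On the Hessian of the population risk

Both appendices use the following fact [16, Theorem 24.5]. If finite convex functions converge pointwise to a finite convex function, then their subgradients converge to its gradient wherever it is differentiable.

*Proof of Lemma 1.* We follow the standard argument for differentiating expectations in regular models [11]. Let $\bar G(t)=\mathbb E[G(\mathbf X,\boldsymbol\varepsilon-\mathbf Xt)]$.

For a convex function that vanishes at $0$, the subgradients on the unit ball are bounded by a constant times its largest value at the vertices of $[-2,2]^d$. Hence $G(\mathbf X,\boldsymbol\varepsilon-\mathbf Xt)$ is bounded in $L^2$ for $\|t\|\leq1$. Taking expectations in the subgradient inequality gives $-\bar G(t)\in\partial\Phi(\theta^*+t)$.

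Let $\mathfrak m$ be the product of $P_X^{\otimes k}$ and Lebesgue measure, and let $q_t(\mathbf x,\mathbf r)=\prod_i\sqrt{f(r_i+x_it)}$. Then $\bar G(t)=\int Gq_t^2\,\mathrm d\mathfrak m$. Translations of an $H^1$ function are differentiable in $L^2$, with bounded difference quotients. Since $\mathbb E\|X\|^2<\infty$, dominated convergence gives
$$q_t=q_0-\tfrac12q_0\sum_i\sigma(x_i,r_i)^\top t+o(\|t\|)\qquad\text{in }L^2(\mathfrak m).$$

The functions $Gq_t$ are bounded in $L^2(\mathfrak m)$. On each set $\{\|G\|\leq M\}$ they converge in norm to $Gq_0$ as $t\to0$. So they converge weakly to $Gq_0$, and
$$\bar G(t)-\bar G(0)=\int G(q_t+q_0)(q_t-q_0)\,\mathrm d\mathfrak m=-\mathbb E\Big[G\sum_i\sigma(X_i,\varepsilon_i)^\top\Big]t+o(\|t\|).$$
Since $\sigma$ is centered, the expectation on the right is $S_\ell$. Also, $\bar G(0)=\mathbb E[\gamma_\ell]$. Integrating along rays gives the expansion of $\Phi$.

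Finally, as $s\downarrow0$, the convex functions $t\mapsto s^{-2}(\Phi(\theta^*+st)+s\bar G(0)^\top t)$ converge to $\frac12t^\top S_\ell t$, and they have subgradients converging to $S_\ell t$. Thus $S_\ell=(S_\ell+S_\ell^\top)/2$, and this matrix is positive semi-definite. ∎

## Appendix B. Proof of Theorem 4

Let $u_j=\mathbb E[\nabla\rho_j(\boldsymbol\varepsilon)]$, which is zero in case (A). Let $\gamma_j$ be the Hájek projection for the kernel $w_j(\mathbf x)(\rho_j(\mathbf r)-u_j^\top\mathbf r)$. It is centered. Write
$$\gamma_c=\sum_{j\leq m}c_j\gamma_j,\qquad\mathbb G_na=\frac1{\sqrt n}\sum_{i=1}^n\big(a(X_i,\varepsilon_i)-\mathbb E[a]\big),\qquad\tilde t_n=\sqrt n(\tilde\theta_n-\theta^*)=O_P(1).$$
The notation $\tilde O(b_n)$ means $O_P(b_n\log^Kn)$ for some constant $K$.

We use the following consequence of Hoeffding's decomposition. A $U$-statistic of fixed order differs in $L^2$ from its mean by $O(n^{-1/2})$, and from the sample average of its Hájek projection by $O(n^{-1})$. The constants depend only on the order and on the $L^2$ norm of the summand. For the maximum over $O(m^2)$ such statistics with uniformly bounded norms, these errors become $\tilde O(n^{-1/2})$ and $\tilde O(n^{-1})$.

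**Step 1: $\sigma$ is a limit of non-negative combinations of the $\gamma_j$.** A convex Lipschitz function is a pointwise limit of uniformly Lipschitz maxima of finitely many rational affine functions. It is therefore also a pointwise limit of uniformly Lipschitz positive multiples of the log-sum-exp functions in the dictionary. The gradients then converge boundedly and almost everywhere.

A bounded Borel weight $w\geq0$ is a limit of non-negative combinations of indicators of rational boxes in $L^2((1+\|\mathbf x\|^2)P_X^{\otimes3})$. So, before symmetrization or centering, the dictionary generates a dense subcone of $\mathcal K_3$. By Theorem 1, $\sigma\in\mathcal K_3$.

In case (A), symmetrization acts on projections by $\gamma\mapsto\gamma(x,r)-\gamma(x,-r)$. In case (B), centering acts by $\gamma\mapsto\gamma-\mathbb E[\gamma\mid X]$. These are bounded linear maps, and they send $\sigma$ to $2\sigma$ and to $\sigma$ respectively. The claim follows.

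Let $\gamma^{(n)}$ be the projection of $\sigma$ onto the compact convex set $\{\gamma_c:c\in[0,m]^m\}$. It is deterministic, and the claim shows that $\gamma^{(n)}\to\sigma$.

**Step 2: the fitted weights.** The bounds on the dictionary give $\max_j\|\hat u_j-u_j\|=\tilde O(n^{-1/2})$. Replacing $(\tilde\theta_n,\hat u_j)$ with $(\theta^*,u_j)$ therefore changes all the $\hat\gamma_{j,i}$, and all the Hessians in $Q_n$, by $\tilde O(n^{-1/2})$ uniformly.

After this replacement, $n^{-1}\sum_i\hat\gamma_{j,i}^\top\hat\gamma_{l,i}$ is within $O(1/n)$ of a bounded $U$-statistic of order five with mean $\langle\gamma_j,\gamma_l\rangle$. By Lemma 1, $\nabla^2\Phi_{j,n}(\theta^*)$ is a bounded $U$-statistic with mean $\mathbb E[\gamma_j\sigma^\top]$. Hence
$$\sup_{c\in[0,m]^m}\Big|Q_n(c)-\|\gamma_c-\sigma\|^2+\|\sigma\|^2\Big|=\tilde O(n^{-1/2}).$$
By the projection inequality for convex sets,
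$$\|\gamma_{\hat c}-\gamma^{(n)}\|^2\leq\|\gamma_{\hat c}-\sigma\|^2-\|\gamma^{(n)}-\sigma\|^2=\tilde O(n^{-1/2}).$$
In particular, $\|\gamma_{\hat c}-\sigma\|\to0$ in probability.

Let $\Pi$ be a fixed bounded linear operator on $\mathcal H$. We have $\mathbb E\|\mathbb G_na\|^2\leq\|a\|^2$ for deterministic $a$. Expanding in an orthonormal basis, we see that $\mathbb G_n\Pi$ has operator norm $O_P(\sqrt m)$ on the span of $\gamma_1,\ldots,\gamma_m$. Thus
$$\mathbb G_n\Pi(\gamma_{\hat c}-\sigma)=\mathbb G_n\Pi(\gamma_{\hat c}-\gamma^{(n)})+\mathbb G_n\Pi(\gamma^{(n)}-\sigma)=\tilde O(n^{-1/4})+o_P(1)=o_P(1).\tag{8}$$

**Step 3: the gradient at $\theta^*$.** Let $\bar X=\mathbb E[X]$ and define the linear map
$$\Lambda_n(\gamma)=\begin{cases}\mathbb G_n\gamma&\text{in case (A)},\\ \mathbb G_n\big(\gamma-\mathbb E[\gamma\mid\varepsilon]\big)+\mathbb E[\gamma\,\psi(\varepsilon)^\top]\bar X\tilde t_n&\text{in case (B)}.\end{cases}$$
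We claim that, uniformly in $j\leq m$,
$$-\sqrt n\,\nabla\Phi_{j,n}(\theta^*)=\Lambda_n(\gamma_j)+\tilde O(n^{-1/2}).\tag{9}$$
In both cases, Hoeffding's decomposition shows that the left-hand side equals
$$\mathbb G_n\gamma_j-\mathbb E[w_j(\mathbf X)\mathbf X]^\top\sqrt n(\hat u_j-u_j)+\tilde O(n^{-1/2}).$$
This settles case (A).

In case (B), let $\zeta_j(r)=\sum_{i=1}^3\mathbb E[\nabla\rho_j(\boldsymbol\varepsilon)-u_j\mid\varepsilon_i=r]$. Expand $\hat u_j$ around the true residuals. The remainder is $O_P(1/n)$, because third derivatives are bounded and $\mathbb E\|X\|^2<\infty$. We obtain
$$\sqrt n(\hat u_j-u_j)=\mathbb G_n\zeta_j-\mathbb E[\nabla^2\rho_j(\boldsymbol\varepsilon)]\,\mathbb E[\mathbf X]\,\tilde t_n+\tilde O(n^{-1/2}).$$
Integration by parts gives $\mathbb E[\nabla^2\rho_j]\,\mathbb E[\mathbf X]=\mathbb E[\zeta_j\psi^\top]\bar X$. Independence of the design and the noise gives $\mathbb E[w_j(\mathbf X)\mathbf X]^\top\zeta_j(\varepsilon)=\mathbb E[\gamma_j\mid\varepsilon]$. These two identities yield (9).

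**Step 4: the minimizer.** Let $\hat\Phi_n=\sum_j\hat c_j\Phi_{j,n}$. The third derivatives of the $\Phi_{j,n}$ are uniformly bounded, and $\sum_j\hat c_j\leq m^2$. By Step 2, $\nabla^2\hat\Phi_n(\theta^*)\to\mathcal I$ in probability. Together with (8) and (9), this gives
$$n\big(\hat\Phi_n(\theta^*+t/\sqrt n)-\hat\Phi_n(\theta^*)\big)=-t^\top\Lambda_n(\sigma)+\tfrac12t^\top\mathcal It+o_P(1),\tag{10}$$
uniformly for $t$ in bounded sets. Moreover, $\Lambda_n(\sigma)=O_P(1)$.

We conclude with the convexity argument of [3, 8]. On $T_n=\sqrt n(\Theta-\theta^*)$, the quadratic in (10) is minimized at
$$t_n^*=\pi^{\mathcal I}_{T_n}\big(\mathcal I^{-1}\Lambda_n(\sigma)\big),$$
which is $O_P(1)$ since $0\in T_n$. At the points of $T_n$ with $\|t-t_n^*\|_{\mathcal I}=\eta$, the quadratic exceeds its minimum by at least $\eta^2/2$.

With probability tending to one, the left-hand side of (10) is therefore larger at all these points than at $t_n^*$. Being convex, it then has minimizers on $T_n$, and they all lie within $\eta$ of $t_n^*$. Since $\eta>0$ is arbitrary,
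$$\sqrt n(\hat\theta_n-\theta^*)=t_n^*+o_P(1).$$

In case (A), $\mathcal I^{-1}\mathbb G_n\sigma$ converges in distribution to $\mathcal N_d(0,\mathcal I^{-1})$. The sets $T_n$ increase to a dense subset of $C$, so the non-expansive maps $\pi^{\mathcal I}_{T_n}$ converge to $\pi^{\mathcal I}_C$ locally uniformly. This proves (A).

In case (B), $t_n^*$ solves $\mathcal It_n^*=\Lambda_n(\sigma)$, that is,
$$\begin{pmatrix}0&0\\0&\tilde{\mathcal I}\end{pmatrix}t_n^*+\bar X^\top J\bar X\,(t_n^*-\tilde t_n)=\begin{pmatrix}0\\ \mathbb G_n\big[(\tilde X-\mathbb E\tilde X)^\top\psi(\varepsilon)\big]\end{pmatrix}.$$
The first $p$ rows give $J\bar X(t_n^*-\tilde t_n)=0$. So the slope component of $t_n^*$ is $\tilde{\mathcal I}^{-1}\mathbb G_n[(\tilde X-\mathbb E\tilde X)^\top\psi(\varepsilon)]$, and the central limit theorem proves (B). ∎
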